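# Maximum Diversity of Condorcet Domains with Many Candidates via $k$-Kemeny Scores

Claude

*Autonomous unpublished manuscript*

> **Abstract:** The $k$-Kemeny score of an election measures how hard it is to cluster its votes around $k$ rankings. Using these scores, Faliszewski, Sornat, Szufa, and Wąs found experimentally that the caterpillar group-separable domain is the most diverse of nine structured domains. We prove an exact extremal theorem for this domain: For every $\alpha<1$, every sufficiently large number $m$ of candidates, and every $k\le 2^{\alpha m}$, no election from any Condorcet domain has a higher $k$-Kemeny score per voter than the election that contains each caterpillar vote once. We also show that (1) for $k=2$ and large $m$, only caterpillar elections attain this bound, (2) for never-middle domains the bound holds for all $m$ and $k$, and (3) for general Condorcet domains it fails at some $k=2^{m-\Theta(\sqrt m)}$.

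## 1 Introduction

A *Condorcet domain* is a set of rankings on which majority voting never produces a cycle. The single-peaked, single-crossing, and group-separable domains are the standard examples, but there are very many others. Each of them obtains consistent majorities by limiting what the voters may say. We ask how diverse the votes can be under such a limit.

Traditionally, this question is approached by counting the rankings in a domain [Fishburn, 1997]. Counting ignores whether the rankings resemble each other. Faliszewski et al. [2025] proposed to compare domains by their $k$-Kemeny scores instead, so that a domain is diverse if no $k$ rankings summarize it well. In their experiments, mostly with eight candidates, the caterpillar group-separable domain (GS/cat) came first, ahead of much larger domains. This raises three questions:

1. Is some other Condorcet domain more diverse than GS/cat? There are Condorcet domains that are exponentially larger.
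2. Can a nonuniform distribution over some Condorcet domain do better? The same authors show that uniform sampling need not maximize diversity.
3. Does the answer depend on $k$? Vectors of $k$-Kemeny scores can be incomparable, so a most diverse election need not exist.

We show that all three answers are negative when $m$ is large and $k\le 2^{\alpha m}$, for any fixed $\alpha<1$.

### 1.1 Our Contributions

Our main result (Theorem 4.7) says that in this range the uniform GS/cat election has the highest $k$-Kemeny score per voter among all elections from all Condorcet domains. The inequality has no error term. In particular, for large $m$ its vector of scores for $k=1,\dots,m$ dominates that of every Condorcet election. We also find the asymptotic value of the maximum for exponentially many clusters (Corollary 4.8).

Second, we identify the extremal domain. For $m\ge10^7$, a Condorcet election that matches the bound for $k=2$ must itself be caterpillar group-separable (Theorem 4.3).

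Third, we examine the two restrictions. For never-middle domains, which include all the group-separable ones, the bound holds for all $m$ and $k$ (Theorem 4.1). In general, it fails for $m=k=4$, and for large $m$ it fails when $2^{m-\gamma\sqrt m}\le k\le 2^m$, where $\gamma>0$ is a constant (Proposition 4.9). Our thresholds on $m$ are large. Outside the never-middle case, our results do not cover the election sizes used in experiments.

We never compute the exact $k$-Kemeny score of GS/cat, which is a weighted covering-code problem. Instead, we turn an unknown optimal clustering of GS/cat into a noisy channel. We then show that any other Condorcet election can be sent through this channel with no greater loss. Full proofs are in the appendix.

### 1.2 Related Work

Faliszewski et al. [2023] introduced $k$-Kemeny scores as a measure of the diversity of elections, and Faliszewski et al. [2025] applied them to domains. The latter is the closest work to ours. We know of no earlier theorem that identifies a maximizer of these scores over Condorcet domains for $k\ge2$ and arbitrarily large $m$.

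Faliszewski et al. [2026a] define *outer* diversity, based on the distance from a random ranking to the domain. Faliszewski et al. [2026b] compute it for GS/cat and give numerical evidence that GS/cat maximizes it among Condorcet domains. That is a different quantity, and we do not study it. Karpov et al. [2024] measure diversity by counting suborders, and Karpov et al. [2026] give recent lower bounds on the maximum size of a Condorcet domain. Lossy compression of unrestricted rankings under the swap distance was studied by Farnoud et al. [2014] and Wang et al. [2015].

We use several known tools. These are Gallai's [1967] theorem on colorings without rainbow triangles, a lemma of Gyárfás et al. [2020] on such colorings, Shannon's [1959] random coding argument, and the conditioning technique of Montanari [2008] and Raghavendra and Tan [2012]. The random shift in Lemma 3.1 is the standard dithering trick from quantization. The averaging over pivots in Lemma 4.2 is inspired by Ailon et al. [2008].

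## 2 Preliminaries

### 2.1 Elections

An election $E=(C,V)$ has a set $C$ of $m\ge2$ candidates and a nonempty finite collection $V$ of rankings of $C$. Probabilities refer to a vote $v$ drawn uniformly from $V$. The swap distance $\mathrm{swap}(v,r)$ is the number of pairs that $v$ and $r$ order differently. The *normalized $k$-Kemeny score* is
$$\bar\kappa_E(k)=\min_{r_1,\dots,r_k}\ \mathbb E\min_{i}\mathrm{swap}(v,r_i),$$
where $r_1,\dots,r_k$ range over all rankings of $C$.

For each pair $e=ab$, with an arbitrarily fixed orientation, let $x_e(v)=1$ if $v$ prefers $a$ to $b$, and $x_e(v)=-1$ otherwise. We mostly work with the *agreement*
$$G_E(k)=\binom m2-2\bar\kappa_E(k)=\max_{r_1,\dots,r_k}\mathbb E\max_i\sum_e x_e(v)x_e(r_i).$$
A more diverse election has a lower agreement.

### 2.2 Structured Domains

A set of rankings is a *Condorcet domain* if every collection of an odd number of its members has a transitive majority relation. Equivalently, its restriction to a triple never contains three orders of the form $abc$, $bca$, $cab$ [Sen, 1966]. It is *never-middle* if every triple has a member that is never ranked between the other two. Group-separable domains are never-middle, and never-middle domains are Condorcet. We use the same adjectives for elections whose votes form such a domain.

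The GS/cat domain over $c_0,\dots,c_{m-1}$ has one vote for each $\epsilon\in\{\pm1\}^{m-1}$. This vote ranks $c_i$ above all of $c_0,\dots,c_{i-1}$ if $\epsilon_i=1$, and below all of them otherwise. Thus $\epsilon_i$ governs exactly $i$ pairs. We write $\mathrm{Cat}$ for the election that contains each of these votes once.

In a Condorcet election, we can find the center of a cluster one pair at a time.

**Lemma 2.1.** *Let $E$ be Condorcet, let $M$ be a function on $V$ with at most $k$ values, and for each pair $e$ let $f_e$ map these values to $[-1,1]$. Then $G_E(k)\ge\sum_e\mathbb E[x_ef_e(M)]$.*

### 2.3 Bits and Colors

A *bit* is a function $V\to\{\pm1\}$. The *bias* of a bit and the *distance* between two bits are
$$\beta(g)=|\mathbb Eg|,\qquad d(g,h)=\min_\pm\mathbb E|g\pm h|=1-|\mathbb E[gh]|.$$
The distance satisfies the triangle inequality. Bits $g$ and $h$ have the same *color*, written $g\equiv h$, if $g=h$ or $g=-h$. They *cross* if $(g,h)$ takes all four values. Bias, distance, and crossing depend only on colors.

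We identify a pair $e$ with the bit $x_e$, so an election colors the edges of the complete graph on $C$. A triangle is *rainbow* if its edges have three different colors. If $ab\equiv ac$, then $a$ is either never or always between $b$ and $c$. It follows that an election is never-middle exactly if it has no rainbow triangle.

**Lemma 2.2.**

*(a) If $g$ and $h$ do not cross, then $d(g,h)\le\beta(g)+\beta(h)$.*

*(b) (Triangle rule.) In a Condorcet election, if two edges of a triangle cross, then the third edge has the color of one of them.*

In particular, in a Condorcet election no two edges of a rainbow triangle cross.

## 3 Clusterings of GS/cat as Noisy Channels

Fix $m$ and $k$. An optimal center for a group of GS/cat votes is given by the coordinatewise majority of their sign vectors. Hence
$$G_{\mathrm{Cat}}(k)=\max_{\mathcal R\subseteq\{\pm1\}^{m-1},\ |\mathcal R|\le k}\ \mathbb E\max_{r\in\mathcal R}\sum_i i\,\epsilon_ir_i .$$
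Fix an optimal $\mathcal R$. Let $r(\epsilon)$ be its best member for $\epsilon$, with ties broken by a fixed order on $\mathcal R$. For uniform $\epsilon$, define the *noise* $z_i=\epsilon_ir_i(\epsilon)$ and the *reliabilities* $\rho_i=\mathbb Ez_i$. Then
$$G_{\mathrm{Cat}}(k)=\sum_{i=1}^{m-1}i\rho_i .$$

**Definition 3.1.** A *scheme* for an election $E$ places a bit $s_i$ in each *slot* $i\in\{1,\dots,m-1\}$. Slot $i$ outputs $y_i=s_i(v)z_i$, where $z$ is drawn independently of $v$. For each pair $e$, the scheme also specifies a guess $f_e(y)\in[-1,1]$. The *value* of $e$ is $\mathbb E[x_ef_e(y)]$, and the value of the scheme is the sum over all pairs.

To *read $e$ from slot $i$* means to guess $y_i$ or $-y_i$, whichever has the higher value. This value is $\rho_i(1-d(e,s_i))$.

**Lemma 3.1.** *If $E$ is Condorcet, then $G_E(k)$ is at least the value of every scheme for $E$.*

So, to prove $\bar\kappa_E(k)\le\bar\kappa_{\mathrm{Cat}}(k)$, it suffices to find a scheme of value at least $\sum_i i\rho_i$. The coordinates of $z$ may be dependent, but optimality of $\mathcal R$ constrains them. Let
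$$I(\rho)=\tfrac{1+\rho}2\ln(1+\rho)+\tfrac{1-\rho}2\ln(1-\rho).$$
We have $I'=\operatorname{artanh}$, $I''\ge1$, and $I(\rho)\ge\rho^2/2$.

**Lemma 3.2.** *The noise has the following properties:*

*(a) $0\le\rho_1\le\dots\le\rho_{m-1}$;*

*(b) $|\mathbb E[z_iz_j]|\le\rho_i$ for all $i\ne j$;*

*(c) $\sum_iI(\rho_i)\le\ln k$;*

*(d) if $m\ge128$, then $\rho_{m-1}\le68\sqrt{(\ln k)/m}$.*

## 4 Diversity of Condorcet Domains

### 4.1 Never-Middle Domains

Without rainbow triangles there are at most $m-1$ colors, so each color can have its own slot.

**Theorem 4.1.** *For all $m$ and $k$, every never-middle election $E$ with $m$ candidates satisfies $\bar\kappa_E(k)\le\bar\kappa_{\mathrm{Cat}}(k)$.*

### 4.2 Few Clusters

A general Condorcet election can have $\binom m2$ colors. Most pairs must then be guessed from slots that carry other colors. The next lemma shows that if the slots are noisy enough, this costs nothing in total.

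**Lemma 4.2.** *Let $S$ be a set of $n$ candidates in a Condorcet election, and let $j_1<\dots<j_{n-1}$ be slots of reliability at most $1/50$. Using only these slots, one can give the pairs within $S$ a total value of at least $\sum_{i=1}^{n-1}i\rho_{j_i}$. If $S$ contains a rainbow triangle, one can obtain strictly more.*

*Proof sketch.* We choose a pivot $p$ and group the other candidates $a$ into blocks by the color of $pa$. We send one bit per block and recurse within the blocks. By Lemma 2.2, a pair that joins two blocks either has the color of one of them, or is close to both, with an error bounded by biases.

If we guess such a pair from *two* slots, we can follow the majority opinion whenever the slots disagree. This gains a constant fraction of the pair's bias, whereas the error is multiplied by the small reliability. Averaged over pivots, the gain exceeds the loss. The remaining work is to ensure that enough pairs use the better slots. ∎

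**Theorem 4.3.** *Let $E$ be a Condorcet election with $m$ candidates.*

*(a) If $m\ge1.2\cdot10^7\ln k$, then $\bar\kappa_E(k)\le\bar\kappa_{\mathrm{Cat}}(k)$.*

*(b) If $m\ge10^7$ and $\bar\kappa_E(2)=\bar\kappa_{\mathrm{Cat}}(2)$, then all votes of $E$ belong to a single GS/cat domain.*

### 4.3 Exponentially Many Clusters

For larger $k$, most slots are too reliable for Lemma 4.2. For $\lambda>0$, define
$$R(\lambda)=\int_0^1I(\tanh\lambda x)\,dx,\qquad \Gamma(\lambda)=\int_0^1x\tanh(\lambda x)\,dx .$$
Both functions are continuous and strictly increasing, and $R$ maps $(0,\infty)$ onto $(0,\ln2)$. In the next three lemmas $\lambda$ is fixed, and we consider a sequence of instances with $m\to\infty$ and $(\ln k)/m\to R(\lambda)$.

**Lemma 4.4.** *We have $G_{\mathrm{Cat}}(k)=\Gamma(\lambda)m^2+o(m^2)$. For each fixed $\xi>0$, we have $\rho_i=\tanh(\lambda i/m)+o(1)$, uniformly over $i\le(1-\xi)m$.*

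An election that is nearly as diverse as $\mathrm{Cat}$ must resemble it.

**Lemma 4.5.** *Suppose that $E$ is Condorcet and $G_E(k)\le\Gamma(\lambda)m^2+o(m^2)$. Then, for some positive $\eta=o(1)$:*

*(N1) There is a numbering $c_0,\dots,c_{m-1}$ of the candidates and there are bits $\epsilon_1,\dots,\epsilon_{m-1}$ such that $c_ic_j\equiv\epsilon_i$ for all but at most $\eta^2m^2$ pairs $j<i$.*

*(N2) Every bit $h$ satisfies $\sum_e|\mathbb E[hx_e]|\le\eta^2m^2$.*

Call a bit *dead* if its bias exceeds $1-\eta$, and *live* otherwise. Under (N1) and (N2), we can take the election apart a few candidates at a time.

**Lemma 4.6.** *Fix $\delta>0$, and let $E$ be Condorcet and satisfy (N1) and (N2). For large $m$, every $S\subseteq C$ with $|S|\ge\delta m$ contains a group of one of the following types, with $o(m)$ terms uniform in $S$:*

1. *One candidate, all of whose pairs within $S$ have the same color.*
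2. *Candidates $u_1,\dots,u_\ell$, where $1\le\ell\le3$, with bits $h_1,\dots,h_{\ell-1}$. For each $j$ and all but $o(m)$ candidates $b\in S$, the pair $u_jb$ is dead or has the color of some $h_i$ with $i\le j$.*
3. *Candidates $u_1,u_2$, with noncrossing bits $g,h$, such that $u_1b\equiv g$ and $u_2b\equiv h$ for all but $o(m)$ candidates $b\in S$.*

We can now state the main result.

**Theorem 4.7.** *For every $\alpha<1$ there is $m_0$ such that for all $m\ge m_0$, all $k\le2^{\alpha m}$, and every Condorcet election $E$ with $m$ candidates,*
$$\bar\kappa_E(k)\le\bar\kappa_{\mathrm{Cat}}(k).$$

*Proof sketch.* By Theorem 4.3 and Lemma 4.5, we may assume (N1) and (N2). We remove groups until a small core remains. The core gets the noisiest slots, and Lemma 4.2 handles it without loss. Groups of type 1 lose nothing either.

Each other group loses $o(m)$, but a constant fraction of these groups can gain $\Omega(m)$ each. Such a group either frees a slot, which lets the core use better ones, or has a forbidden pattern of two bits, which lets us correct some errors. ∎

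Together with Lemma 4.4, this determines the maximum asymptotically.

**Corollary 4.8.** *If $m\to\infty$ and $(\ln k)/m\to R(\lambda)$ for a fixed $\lambda>0$, then the largest normalized $k$-Kemeny score of a Condorcet election with $m$ candidates is*
$$m^2\int_0^1\frac{x\,dx}{1+e^{2\lambda x}}+o(m^2).$$

### 4.4 Where GS/cat Is Not the Most Diverse

Neither restriction in Theorem 4.7 can be dropped.

**Proposition 4.9.** *There is a Condorcet election $E$ with $\bar\kappa_E(k)>\bar\kappa_{\mathrm{Cat}}(k)$ for $m=k=4$. For some constant $\gamma>0$, there is also one for all large $m$ and all $k$ with $2^{m-\gamma\sqrt m}\le k\le2^m$.*

## 5 Conclusions

With many candidates and $k\le2^{\alpha m}$, GS/cat is an exact upper benchmark for the diversity of Condorcet elections. Exponentially larger Condorcet domains can overtake it only when the number of clusters is $2^{m-o(m)}$.

Two questions remain. Does the bound hold for all $k\le2^{m-c\sqrt m}$, for some constant $c$? And how many candidates are really needed for it to hold for all $k\le m$?

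## A Missing Proofs

### A.1 Proof of Lemma 2.1

Group the voters by the value of $M$. Each group has a ranking that agrees with all its strict majorities: If the group has even size, duplicate one voter, which preserves strict majorities, and then take the majority relation. Using these rankings as centers gives
$$G_E(k)\ge\sum_e\mathbb E\big|\mathbb E[x_e\mid M]\big|\ge\sum_e\mathbb E[x_ef_e(M)].\qquad∎$$

### A.2 Proof of Lemma 2.2

(a) After changing signs, we have $g\le h$. Then $d(g,h)\le\mathbb Eh-\mathbb Eg\le\beta(g)+\beta(h)$.

(b) Suppose that $ab$ and $ac$ cross. Then the orders $bac$ and $cab$ occur, as do an order with $a$ first and an order with $a$ last. By the Condorcet property, $abc$ and $bca$ do not both occur, and neither do $acb$ and $cba$. So the orders with $a$ at an end are exactly $abc,cba$ or exactly $acb,bca$. In the first case $bc\equiv ac$, and in the second $bc\equiv ab$. ∎

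### A.3 Proof of Lemma 3.1

We multiply sign vectors coordinatewise. Let $u\in\{\pm1\}^{m-1}$ be uniform and independent of $v$, and put $\epsilon=s(v)u$. Then $\epsilon$ is uniform and independent of $v$, so $z=\epsilon\,r(\epsilon)$ is distributed as in Definition 3.1. Moreover, $y=s(v)z=u\,r(s(v)u)$.

For each fixed $u$, this is a function of $v$ with at most $k$ values. Apply Lemma 2.1 and average over $u$. ∎

### A.4 Proof of Lemma 3.2

(b) Fix all coordinates of $\epsilon$ except the $i$-th, and let $r^+$ and $r^-$ be the centers chosen for $\epsilon_i=1$ and $\epsilon_i=-1$.

If $r_i^+=r_i^-$, then the difference between the scores of these centers does not depend on $\epsilon_i$. They are therefore tied in both cases, and the tie-breaking gives $r^+=r^-$. Flipping $\epsilon_i$ then negates $z_i$ and preserves $z_j$.

If $r^+_i\ne r^-_i$, then optimality forces $r_i^+=1$ and $r_i^-=-1$, so $z_i=1$ in both cases. Thus $\rho_i$ is the probability of this second situation. This gives (b), and also $\rho_i\ge0$.

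(a) Apply Lemma 3.1 to $\mathrm{Cat}$, sending each $\epsilon_l$ in slot $l$, except that $\epsilon_i$ and $\epsilon_j$ exchange slots. We get $i\rho_j+j\rho_i\le i\rho_i+j\rho_j$, that is, $(j-i)(\rho_j-\rho_i)\ge0$.

(c) The vector $\epsilon$ is determined by $r(\epsilon)$ and $z$. With entropy $H$ measured in nats, $(m-1)\ln2\le\ln k+\sum_iH(z_i)$. Finally, $H(z_i)=\ln2-I(\rho_i)$.

(d) Let $T$ consist of 32 integers from $[m/2,3m/4]$, and let $Y=\sum_{j\in T}j\epsilon_j$. Khinchin's inequality $\mathbb E|\sum w_j\epsilon_j|\ge\|w\|_2/\sqrt2$ [Szarek, 1976] gives $\mathbb E|Y|\ge2m$.

Modify the natural scheme for $\mathrm{Cat}$ as follows. Send the sign of $Y$ in slot $m-1$, and use that slot for all pairs governed by $\epsilon_j$, $j\in T$. Guess $0$ for the pairs governed by $\epsilon_{m-1}$. By Lemma 3.1 the value does not increase, so
$$2m\rho_{m-1}\le(m-1)\rho_{m-1}+\sum_{j\in T}j\rho_j\le m\rho_{m-1}+24m\rho_{\lfloor3m/4\rfloor}.$$
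By (a) and (c), $\frac m8\rho_{\lfloor3m/4\rfloor}^2\le\ln k$. Since $24\sqrt8<68$, the claim follows. ∎

### A.5 Proof of Theorem 4.1

Gyárfás et al. [2020, Lemma 1] prove the following. In an edge coloring of $K_m$ without rainbow triangles, for each $\ell\le m-1$, some set of at most $\ell$ colors covers at least $(m-1)+\dots+(m-\ell)$ edges. In particular, there are at most $m-1$ colors.

Let $w_1\le\dots\le w_{m-1}$ be the sizes of the color classes of $E$, padded with zeros. Send the $i$-th color in slot $i$, and read each pair from the slot of its color. As $\sum_iw_i=\sum_ii$, Lemmas 3.1 and 3.2(a) give
$$G_E(k)-G_{\mathrm{Cat}}(k)\ge\sum_i(w_i-i)\rho_i=\sum_{j=2}^{m-1}(\rho_j-\rho_{j-1})\sum_{i\ge j}(w_i-i)\ge0.\tag{1}$$
∎

### A.6 Proof of Lemma 4.2

We use induction on $n$. The case $n=1$ is trivial.

**Splitting a pair.** Let $e$ be a pair and let $i\ne j$ be two of our slots. Choose signs so that $\mathbb Ex_e$, $\mathbb E[x_es_i]$, and $\mathbb E[x_es_j]$ are nonnegative. These sign changes can be made within the guess for $e$. To *split $e$ between $i$ and $j$* means to guess
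$$\max(y_i,y_j)=\tfrac12(y_i+y_j+1-y_iy_j).$$
Put $D=d(e,s_i)+d(e,s_j)$. Then $|\mathbb E[x_es_is_j]|\le\beta(e)+\mathbb E|s_i-s_j|\le\beta(e)+D$. By Lemma 3.2(b), $|\mathbb E[z_iz_j]|\le0.02$. Hence the value of $e$ is at least
$$\tfrac12(\rho_i+\rho_j)+0.49\,\beta(e)-0.02\,D.\tag{2}$$

**Blocks and arcs.** Fix a pivot $p\in S$. For $a\in S\setminus\{p\}$, put $g_a=x_{pa}$ and $\beta_a=\beta(g_a)$. A *block* is a maximal set of candidates whose bits $g_a$ have the same color.

For $a$ and $b$ in different blocks, draw an arc $a\to b$ if $ab\equiv g_a$. Each such pair either carries exactly one arc or forms a rainbow triangle with $p$. In the latter case we call it a *rainbow pair*. An arc $a\to b$ is *rigid* if $d(g_a,g_b)>8\beta_a$.

**Lemma A.1.** *No cycle of rigid arcs has its vertices in pairwise different blocks.*

*Proof.* Suppose that $Z$ is the vertex set of such a cycle, and consider all arcs within $Z$. We first show that
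$$\text{if } a\to b\to c \text{ and } g_a \text{ crosses } g_b,\text{ then } a\to c.\tag{3}$$
The pairs $ab$ and $bc$ cross, so $ac\equiv g_a$ or $ac\equiv g_b$. In the latter case $pa$ and $ac$ cross, so $g_c\equiv g_a$ or $g_c\equiv g_b$, which is impossible. This proves (3).

Write $\deg(a)$ for the outdegree within $Z$. By (3), if $a\to b$ and $g_a$ crosses $g_b$, then $\deg(a)>\deg(b)$. Define
$$B(a)=\{u\in Z:\beta_u\le\beta_a,\ d(g_u,g_a)\le2\beta_a\}.$$
Let $P(a)$ be the set of vertices that reach $a$ by a directed path within $B(a)$, including $a$ itself. Put $\pi(a)=\min_{u\in P(a)}\deg(u)$. Consider a rigid arc $a\to b$, and let $d=d(g_a,g_b)>8\beta_a$.

*Case 1: $d+2\beta_a\le2\beta_b$.* Then $\beta_b>\beta_a$ and $B(a)\subseteq B(b)$. Thus $P(a)\subseteq P(b)$ and $\pi(b)\le\pi(a)$.

*Case 2: $\beta_b<\beta_a+d/2$.* For each $u\in B(a)$,
$$d(g_u,g_b)\ge d-2\beta_a>d/2+2\beta_a>\beta_b+\beta_u .$$
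By Lemma 2.2, $g_u$ crosses $g_b$, and so there is an arc between $u$ and $b$. If $b\to u$ for some $u\in P(a)$, then applying (3) along the path from $u$ to $a$ gives $b\to a$, a contradiction. So every $u\in P(a)$ has $u\to b$ and $\deg(u)>\deg(b)\ge\pi(b)$. Thus $\pi(b)<\pi(a)$.

Since $\pi$ never increases along the cycle, every arc of the cycle falls under Case 1. But then the bias strictly increases all the way around, which is impossible. ∎

Write $L\Rightarrow L'$ if some member of block $L$ has rigid arcs to all members of block $L'$. This relation is acyclic, because the witnesses of a cycle would contradict Lemma A.1. Number the blocks $L_1,\dots,L_q$ so that $L_i\Rightarrow L_j$ implies $i<j$.

For all $i<j$ and $a\in L_j$, we can now choose $b\in L_i$ such that there is no rigid arc from $a$ to $b$. We say that the pair $ab$ is *designated by $a$ for $L_i$*.

**The scheme.** Give the $q$ highest of our slots to $L_1,\dots,L_q$, in decreasing order. Each carries the color of its block. Give the next $|L_1|-1$ slots to the pairs within $L_1$, the next $|L_2|-1$ to those within $L_2$, and so on, and handle these pairs by induction.

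Call a pair between two blocks *flexible* if it carries no rigid arc. We handle the remaining pairs as follows.

- For $a\in L_j$, let $e_1,\dots,e_r$ be the flexible pairs designated by $a$, for blocks $L_{i_1},\dots,L_{i_r}$. Put $e_0=pa$ and $i_0=j$. If $r=0$, read $pa$ from the slot of $L_j$. Otherwise, split each $e_l$ between the slots of $L_{i_l}$ and $L_{i_{l+1}}$, with indices taken modulo $r+1$.
- Split every other rainbow pair between the slots of the two blocks that it joins.
- Every other pair between blocks carries an arc $a\to b$. Read it from the slot of the block of $a$, which has its color.

**Loads.** Let $W_i$ be the number of these pairs that use the slot of $L_i$, counting a split pair as one half. The cyclic splitting gives the same loads as assigning each $e_l$ entirely to $L_{i_l}$. A nonflexible pair designated for $L_i$ is read from the slot of $L_i$. So, when computing loads, we may count each designated pair for the block it is designated for, and each pair $pa$ for the block of $a$.

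Consider the list
$$W_1,\dots,W_q,\quad |L_1|-1,\dots,1,\quad\dots,\quad |L_q|-1,\dots,1 .$$
It has $n-1$ entries, which sum to $\binom n2$. We claim that its first $j$ entries sum to at least $\sum_{i\le j}(n-i)$.

For $j\ge q$, this holds because, among the entries after $W_q$, the $l$-th from the end is at most $l$. For $j<q$, let $n'=1+|L_1|+\dots+|L_j|$. The sum $W_1+\dots+W_j$ fully counts every pair that joins two of the $j+1$ sets $\{p\},L_1,\dots,L_j$. There are at least $\binom{n'}2-\binom{n'-j}2=\sum_{i\le j}(n'-i)$ such pairs. It also counts $j$ designated pairs for each of the other $n-n'$ candidates. This proves the claim.

The entries of the list are matched with our slots in decreasing order. By summation by parts, their sum weighted by the reliabilities is at least $\sum_ii\rho_{j_i}$.

**Errors.** It remains to show that, for some pivot, the correction terms in (2) have a nonnegative sum. For a flexible pair $e=ab$, let $\Delta(e)$ be the diameter of $\{x_e,g_a,g_b\}$ under $d$. Put $\Delta(pa)=0$.

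In a cyclic splitting, the quantity $D$ for $e_l$ is at most $2\Delta(e_l)+\Delta(e_{l+1})$, by the triangle inequality through $g_a$. For any other split pair, $D\le2\Delta(e)$. So the total correction is at least
$$\sum_{e\text{ flexible and split}}\big(0.49\,\beta(e)-0.06\,\Delta(e)\big).$$
If $e$ carries a nonrigid arc, then $\Delta(e)\le8\beta(e)$ and its term is nonnegative.

Every rainbow pair $e$ is split. Let $T$ be the triangle that it forms with $p$, and let $\beta(T)$ be the sum of the biases of its three edges. By Lemma 2.2, $0<\Delta(e)\le\beta(T)$.

Now sum the corrections over all pivots $p\in S$. Each rainbow triangle $T$ in $S$ appears three times, once with each of its edges as $e$. It contributes at least $(0.49-0.18)\beta(T)>0$. Hence some pivot has a nonnegative correction, and a positive one if $S$ contains a rainbow triangle. ∎

### A.7 Proof of Theorem 4.3

(a) For $k=1$ we have $G_{\mathrm{Cat}}(1)=0\le G_E(1)$. For $k\ge2$, Lemma 3.2(d) gives $\rho_{m-1}\le1/50$. Apply Lemma 4.2 with $S=C$, and then Lemma 3.1.

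(b) The assumption of (a) holds for $k=2$. By the strict part of Lemma 4.2, $E$ has no rainbow triangle, so (1) applies.

Two centers $r,r'$ give $\mathrm{Cat}$ the agreement $\mathbb E|\sum_{i:r_i\ne r'_i}i\epsilon_i|$. So we may take $\mathcal R=\{\mathbf 1,-\mathbf 1\}$, with ties broken toward $\mathbf 1$. With $Y=\sum_{j\ne i,i+1}j\epsilon_j$ and $\operatorname{sgn}(0)=1$, we get
$$\rho_{i+1}-\rho_i=\tfrac12\mathbb E[\operatorname{sgn}(Y+1)-\operatorname{sgn}(Y-1)].$$
Since $Y$ is symmetric, this is positive provided that $|Y|\le1$ is possible. To see that it is, list the indices $j\ne i,i+1$ in decreasing order, append $0$ if their number is odd, and pair up consecutive entries. All differences equal $1$, except for at most one that equals $3$. Suitable signs cancel them to within $1$.

Thus the reliabilities strictly increase, and equality in (1) forces the color classes to have sizes $1,2,\dots,m-1$. We show by induction on $m$ that a never-middle election with these class sizes is GS/cat. The case $m=2$ is trivial.

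By Gallai's theorem [see Gyárfás et al., 2020, Theorem 6], the candidates can be partitioned into $q\ge2$ parts so that any two parts are joined in a single color, and at most two colors appear between parts. A part of size $n$ contains at most $n-1$ colors. Hence $m-1\le2+(m-q)$, so $q\le3$. If $q=3$, then some part is joined to both others in the same color. So in either case there is a monochromatic cut.

This cut has at most $m-1$ edges, so it consists of the pairs at a single candidate $c$ and is an entire color class. If $c$ were ever between two candidates $a$ and $b$, it would always be between them, and $ab$ would belong to the same class. So $c$ is always first or last. Delete $c$ and apply the induction hypothesis. ∎

### A.8 Proof of Lemma 4.4

We need a version of the random coding argument for weakly correlated bits.

**Lemma A.2.** *Fix $\mu>0$ and put $\tau_i=\tanh(\mu i/m)$. Let $s_1,\dots,s_{m-1}$ be bits with $\sum_{i,j}|\mathrm{Cov}(s_i,s_j)|=o(m^2)$, let $w_i\in[0,m]$, and put*
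$$J=\sum_i\big(I(\tau_i)-I(\tau_i\beta(s_i))\big).$$
*There is a map $r\colon V\to\{\pm1\}^{m-1}$ with at most $e^{J+o(m)}$ values such that $\mathbb E\sum_iw_is_ir_i\ge\sum_iw_i\tau_i-o(m^2)$.*

*Proof.* Let $P_v$ and $Q$ be the product distributions on $\{\pm1\}^{m-1}$ with means $\tau_is_i(v)$ and $\tau_i\mathbb Es_i$, respectively. Draw $v$, and then draw $r$ from $P_v$.

The variable $\ln(P_v(r)/Q(r))$ has mean $J$. Given $v$, it is a sum of independent bounded terms. Its conditional mean is an affine function of the bits $s_i$, with bounded coefficients. So its variance is $o(m^2)$. The variable $\sum_iw_is_ir_i$ has mean $\sum_iw_i\tau_i$ and variance $O(m^3)$.

Call $r$ *good* for $v$ if $P_v(r)\le e^{J+\omega m}Q(r)$ and $\sum_iw_is_i(v)r_i\ge\sum_iw_i\tau_i-\omega m^2$. By Chebyshev's inequality, for a suitable $\omega=o(1)$ and all but an $o(1)$ fraction of votes, the good vectors have $P_v$-probability at least $1/2$. They then have $Q$-probability at least $e^{-J-\omega m}/2$.

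Hence some sample of $\lceil me^{J+\omega m}\rceil$ vectors from $Q$ contains a good vector for all but an $o(1)$ fraction of votes. Map each vote to a good sampled vector if there is one, and to any sampled vector otherwise. ∎

Apply Lemma A.2 to $\mathrm{Cat}$, with $s_i=\epsilon_i$, $w_i=i$, and $\mu<\lambda$. Here $J=mR(\mu)+o(m)$, so the map has at most $k$ values for large $m$. Letting $\mu\to\lambda$ gives $G_{\mathrm{Cat}}(k)\ge\Gamma(\lambda)m^2-o(m^2)$.

Now put $\tau_i=\tanh(\lambda i/m)$. Since $I'(\tau_i)=\lambda i/m$ and $I''\ge1$, Lemma 3.2(c) gives
$$\frac\lambda m\Big(G_{\mathrm{Cat}}(k)-\sum_ii\tau_i\Big)+\frac12\sum_i(\rho_i-\tau_i)^2\le\ln k-\sum_iI(\tau_i)=o(m).$$
As $\sum_ii\tau_i=\Gamma(\lambda)m^2+o(m^2)$, we obtain the matching upper bound on $G_{\mathrm{Cat}}(k)$, and also $\sum_i(\rho_i-\tau_i)^2=o(m)$.

The $\rho_i$ are nonnegative and nondecreasing. So a constant deviation from $\tau_i$ at some $i\le(1-\xi)m$ would force a constant deviation at $\Omega(m)$ indices. This proves the uniform estimate. ∎

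### A.9 Proof of Lemma 4.5

Let $K=\lceil\ln\ln m\rceil$. The *bucket* of candidate $a$ in vote $v$ is $X_a=\lceil K\,\mathrm{pos}_v(a)/m\rceil$. For candidates $a,b,c$, consider the $\ell_1$ distance between the joint distribution of $(X_a,X_b,X_c)$ and the product of its marginals. Let $\chi$ be the average of this distance over independent uniform $a,b,c$. Call an election *decorrelated* if $\chi\le m^{-1/10}$.

**Lemma A.3.** *A decorrelated Condorcet election $E$ satisfies $G_E(k)\ge\Gamma(\lambda)m^2-o(m^2)$. If also $G_E(k)\le\Gamma(\lambda)m^2+o(m^2)$, then there is a numbering $c_0,\dots,c_{m-1}$ and there are bits $s_i$ with*
$$\sum_{j<i}d(c_ic_j,s_i)=o(m^2),\qquad\sum_i\beta(s_i)=o(m),\qquad\sum_{i,j}|\mathbb E[s_is_j]|=o(m^2).\tag{4}$$

*Proof.* The *range* of $a$ is $T_a=\{t:\Pr(X_a=t)\ge K^{-2}\}$. It is nonempty, and $\Pr(X_a\notin T_a)\le1/K$. Call a range *popular* if at least $4^{-K}m$ candidates have it. All but $2^{-K}m$ candidates have popular ranges.

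For large $m$ we have $4^{-3K}>K^6m^{-1/10}+3/m$. So, for any three popular ranges, possibly equal, there are distinct candidates $a,b,c$ with these ranges whose $\ell_1$ distance above is less than $K^{-6}$. For them, every combination of buckets in $T_a\times T_b\times T_c$ occurs in some vote. This has two consequences.

- A popular range has at most two elements. Otherwise, three candidates with this range would appear in all six orders.
- No popular ranges $\{l,r\}$ and $\{l',r'\}$ satisfy $l<l'<r<r'$. Otherwise, take $a,b$ with the first range and $c$ with the second. We would see $acb$, $bca$, $abc$, $bac$, and an order with $c$ first. Five orders of a triple violate the Condorcet property.

Number the candidates with unpopular ranges first, and the others by nondecreasing $\max T_a-\min T_a$. Let $s_i=1$ if $X_{c_i}=\min T_{c_i}$, and $s_i=-1$ otherwise. Since $E$ is decorrelated, $\sum_{i,j}|\mathrm{Cov}(s_i,s_j)|=o(m^2)$.

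Suppose that $j<i$ and both ranges are popular. By the numbering and the second consequence, no element of $T_{c_i}$ lies strictly between two elements of $T_{c_j}$. So $s_i$ determines the order of $c_i$ and $c_j$ whenever both are within their ranges and in different buckets. In each vote, only $O(m^2/K)$ pairs share a bucket. Hence for the pairs $e=c_ic_j$, $j<i$, there are functions $\psi_e\colon\{\pm1\}\to\{\pm1\}$ with
$$\sum_e\mathbb E|x_e-\psi_e(s_i)|=o(m^2).$$

Let $w_i\le i$ be the number of $j<i$ for which $\psi_{c_ic_j}$ is not constant. Take the map $r$ from Lemma A.2, and guess $\psi_e(r_i)$ for $e$. If $r$ has at most $k$ values, then Lemma 2.1 gives
$$\begin{aligned}G_E(k)&\ge\sum_iw_i\tau_i+\sum_i(i-w_i)-o(m^2)\\&\ge\Gamma(\mu)m^2+(1-\tanh\mu)\sum_i(i-w_i)-o(m^2).\end{aligned}\tag{5}$$
This applies to every fixed $\mu<\lambda$. Letting $\mu\to\lambda$ proves the lower bound. Under the additional assumption, it also gives $\sum_i(i-w_i)=o(m^2)$, and hence the first estimate in (4).

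Next, suppose that $\sum_i\beta(s_i)^2\ge\theta m$ along a subsequence, for a fixed $\theta>0$. The indices $i\ge\theta m/2$ contribute at least $\theta m/2$ to this sum. So, for $\mu\ge\lambda$,
$$J\le m\Big(R(\mu)-\frac\theta4\tanh^2(\lambda\theta/2)\Big)+o(m).$$
Then (5) applies to some fixed $\mu>\lambda$, which contradicts the additional assumption. This proves the second estimate in (4). The third follows from the second and the covariance bound. ∎

**Reduction to decorrelated elections.** Let $E$ be as in Lemma 4.5. Draw independent uniform candidates $a_1,a_2,\dots$, and let $H_t$ be the average of $H(X_{a_{t+1}}\mid X_{a_1},\dots,X_{a_t})$ over these draws. This sequence is nonincreasing and lies in $[0,\ln K]$. So $H_t-H_{t+2}\le2\ln K/\sqrt m$ for some $t\le\sqrt m$.

Condition on the first $t$ buckets. The average relative entropy between the joint distribution of the next three buckets and the product of their marginals is
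$$3H_t-(H_t+H_{t+1}+H_{t+2})\le4\ln K/\sqrt m .$$
Partition the voters by $(X_{a_1},\dots,X_{a_t})$, and weight each part by its share of voters. There are at most $K^{\sqrt m}$ parts. By Pinsker's inequality, for some choice of $a_1,\dots,a_t$ their average $\chi$ is $O(m^{-1/4}\sqrt{\ln K})$. So the decorrelated parts have total weight $1-o(1)$.

Let $k'=\lfloor kK^{-\sqrt m}\rfloor$, so that $(\ln k')/m\to R(\lambda)$. Giving $k'$ centers to each part $E'$ shows that $G_E(k)$ is at least the weighted average of the nonnegative numbers $G_{E'}(k')$.

The estimates of Lemma A.3 are uniform over the parts, since we may apply the lemma to the worst part for each $m$. Its lower bound and Markov's inequality show that parts of total weight $1-o(1)$ are decorrelated and have $G_{E'}(k')\le\Gamma(\lambda)m^2+o(m^2)$. Each of these parts satisfies (4), with its own numbering and bits.

**Property (N2).** In each such part, (4) implies $\sum_{e,f}|\mathbb E[x_ex_f]|=o(m^4)$. By averaging, the same holds in $E$. For any bit $h$ and suitable signs $\sigma_e$, the Cauchy–Schwarz inequality gives
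$$\sum_e|\mathbb E[hx_e]|=\mathbb E\Big[h\sum_e\sigma_ex_e\Big]\le\Big(\sum_{e,f}|\mathbb E[x_ex_f]|\Big)^{1/2}=o(m^2).$$

**Property (N1).** Fix one part that satisfies (4). Within this part, for all but $o(m^3)$ triples $l<j<i$, each of
$$d(c_ic_j,s_i),\quad d(c_ic_l,s_i),\quad d(c_jc_l,s_j),\quad\beta(s_i),\quad\beta(s_j),\quad|\mathbb E[s_is_j]|$$
is below $1/10$. Every value of $(s_i,s_j)$ then has probability above $7/40$. Each of the three pairs differs from its suitably signed bit with probability below $1/20$. So both $c_ic_j$ and $c_ic_l$ cross $c_jc_l$ in this part, and therefore in $E$. By the triangle rule, $c_ic_j\equiv c_ic_l$ in $E$.

Let $\epsilon_i$ represent the most frequent color in $E$ among the pairs $c_ic_j$, $j<i$, and let $t_i$ of these pairs have other colors. At least $t_i^2/2$ choices of $l<j<i$ give different colors to $c_ic_j$ and $c_ic_l$. Thus $\sum_it_i^2=o(m^3)$, and so $\sum_it_i=o(m^2)$. Both properties now hold if $\eta$ tends to zero slowly enough. ∎

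### A.10 Proof of Lemma 4.6

Suppose that a live bit $h$ does not cross a pair $e$. Then $x_e$ is constant on one of the events $h=1$ and $h=-1$, each of which has probability at least $\eta/2$. Hence $|\mathbb Ex_e|+|\mathbb E[hx_e]|\ge\eta$. Applying (N2) to $h$ and to the constant bit, we see that
$$\text{a live bit crosses all but at most }2\eta m^2\text{ pairs.}\tag{6}$$
It follows that a live bit crosses $\epsilon_i$ for all but $o(m)$ indices $i$. Indeed, by (N1), any $t$ indices account for at least $\binom t2-\eta^2m^2$ pairs.

Call a candidate *typical* if it lies in at most $\eta m$ of the exceptional pairs of (N1). All but $2\eta m$ candidates are typical.

Choose $c\in S$ and a bit $g$ that maximize the size of $X=\{b\in S\setminus\{c\}:cb\equiv g\}$. The typical member of $S$ with the highest index shows that $|X|\ge|S|-o(m)$. If $X=S\setminus\{c\}$, then $c$ is a group of type 1. If $g$ is dead, then $c$ is a group of type 2. So assume that $g$ is live, and pick $a\in S\setminus(X\cup\{c\})$.

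**Case 1: $h=x_{ca}$ crosses $g$.** By the triangle rule, $X$ splits into $X_g=\{b:ab\equiv g\}$ and $X_h=\{b:ab\equiv h\}$. The set $X_g$ is nonempty, as otherwise $a$ would have $|X|+1$ pairs of one color. If $X_h$ is empty, then $c,a$ form a group of type 2, with bit $g$.

Otherwise, by the triangle rule, every pair between $X_g$ and $X_h$ has the color of $g$ or of $h$. By (N2), each color has at most $\eta^2m^2$ pairs. So the smaller of the two sets has size $o(m)$. For any $u$ in that set, $c,a,u$ form a group of type 2, with bits $g,h$.

**Case 2: $ca$ does not cross $g$.** Then no pair $ab$ with $b\in X$ crosses $g$. Indeed, if one did, the triangle rule and $ca\not\equiv g$ would give $ca\equiv ab$.

If $ab$ is dead for all typical $b\in X$, then $c,a$ form a group of type 2. Otherwise, let $c_j$ be the typical member of $X$ of lowest index for which $h=x_{ac_j}$ is live.

For all but $o(m)$ candidates $c_i\in X$ with $i>j$, the pair $c_ic_j\equiv\epsilon_i$ crosses both $g$ and $h$. By the triangle rule, $ac_i$ then has the color of $h$ or of $\epsilon_i$. It does not cross $g$, so $ac_i\equiv h$. Thus all but $o(m)$ members of $X$ belong to
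$$Y=\{b\in X:ab\equiv h\}\quad\text{or}\quad Y'=\{b\in X:ab\text{ is dead}\}.$$

A pair $bb'$ with $b\in Y$ and $b'\in Y'$ cannot cross both $g$ and $h$, since the same argument would give $ab'\equiv h$. By (6), $|Y||Y'|\le4\eta m^2$, so the smaller of these sets has size $o(m)$. If it is $Y$, then $c,a$ form a group of type 2. If it is $Y'$, they form a group of type 3. ∎

### A.11 Proof of Theorem 4.7

Suppose that there are counterexamples with $m\to\infty$. By Theorem 4.3(a), $(\ln k)/m$ is bounded away from $0$, and by assumption it is bounded away from $\ln2$. Passing to a subsequence, we have $(\ln k)/m\to R(\lambda)$ for some $\lambda>0$. Since $G_E(k)<G_{\mathrm{Cat}}(k)$, Lemmas 4.4 and 4.5 give (N1) and (N2). For large $m$ we will build a scheme of value at least $\sum_ii\rho_i$, contradicting Lemma 3.1.

Fix $\delta\in(0,1/10)$ with $\tanh(3\lambda\delta)<1/50$. By Lemma 4.4, all slots up to $3\delta m$ have reliability at most $1/50$.

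Starting from $C$, repeatedly remove a group given by Lemma 4.6, in the order $u_1,u_2,\dots$. Stop when a *core* of $n_0<\delta m$ candidates remains, so that $n_0\ge\delta m-3$. A candidate removed while $i$ others remain has *position* $i$, and *owns* its $i$ pairs with them. Positions $1,\dots,n_0-1$ are reserved for the core. Let $t$ be the number of removed groups of types 2 and 3.

**The basic scheme.** Use slot $i$ for position $i$, and handle the core by Lemma 4.2. The groups are handled as follows.

- In type 1, the candidate sends its color and reads its pairs from its slot.
- In type 2, $u_j$ sends $h_j$ for $j<\ell$, and the slot of $u_\ell$ is unused. We guess each dead pair by its majority value, which gives value above $1-\eta$. All but $o(m)$ other pairs owned by $u_j$ are read from a slot that has their color and is at least as high as the slot of $u_j$.
- In type 3, $u_1$ and $u_2$ send $g$ and $h$. Each reads all but $o(m)$ of its pairs from its own slot.

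We guess $0$ for all remaining pairs. Compared with the sum of $i\rho_i$ over its positions, a group of type 1 loses nothing, and any other group loses $o(m)$, uniformly. So the value is at least
$$\sum_ii\rho_i-t\cdot o(m).\tag{7}$$
If $t=0$, we are done. Assume that $t\ge1$. It suffices to improve on (7) by $\Omega(tm)$.

By Lemma 4.4, there is a constant $\theta\in(0,1)$, depending only on $\lambda$ and $\delta$, such that for large $m$,
$$\sum_{i=1}^{n_0-1}(\rho_{n_0+j}-\rho_{i+j})\ge2\theta m\qquad\text{for all }0\le j\le\delta m.\tag{8}$$
Call a group *redundant* if it has type 2, or has type 3 with $d(g,h)\le\theta$. Call the other groups of type 3 *correctable*.

**Case 1: At least $t/2$ groups are redundant.** Choose $t'=\lceil\delta t\rceil$ of them. Each can give up its lowest slot. For type 2 this slot is unused. For type 3 we read the pairs of $u_2$ from the slot of $g$, losing at most $\theta m$.

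Close the resulting gaps by moving the contents of lower slots upward, preserving their order. No bit moves down, so the bounds for the groups remain valid. The core now has slots $t'+1,\dots,t'+n_0-1$, all below $3\delta m$. By Lemma 4.2 and (8), its guaranteed value increases by
$$\sum_{i=1}^{n_0-1}i(\rho_{i+t'}-\rho_i)=\sum_{j=0}^{t'-1}\sum_{i=1}^{n_0-1}(\rho_{n_0+j}-\rho_{i+j})\ge2\theta t'm .$$
The net improvement is at least $\theta t'm\ge\theta\delta tm$, as required.

**Case 2: At least $t/2$ groups are correctable.** Define the constants
$$\phi=\frac{1-\tanh\lambda}2,\qquad\xi=\frac{\theta\phi^2\delta}{48}.$$
By Lemma 4.4, for large $m$ every slot $i\le(1-\xi)m$ has $\Pr(z_i=-1)\ge\phi$. Call two distinct slots a *couple* if $\Pr(z_i=z_j=-1)\ge\phi^2/2$.

Any $N=\lceil2/\phi\rceil$ slots up to $(1-\xi)m$ contain a couple. Indeed, let $F$ count those with $z_i=-1$. Then $\mathbb EF\ge N\phi\ge2$, so
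$$\mathbb E[F(F-1)]\ge\mathbb EF\,(\mathbb EF-1)\ge N^2\phi^2/2 .$$

Suppose that a correctable group sends $g$ and $h$ in a couple $i,j$. Choose signs so that $g\le h$. Estimate $g$ by $\min(y_i,y_j)$ and $h$ by $\max(y_i,y_j)$. This differs from reading only when $(y_i,y_j)=(1,-1)$. In that event, the total agreement of the two estimates with $g$ and $h$ changes by $2(h-g)$. So the expected gain is
$$4\Pr(g\ne h)\Pr(z_i=z_j=-1)\ge\theta\phi^2 .$$
We obtain this gain on the two pairs $u_1b$, $u_2b$ for at least $\delta m/2$ candidates $b$. Thus the group gains at least $24\xi m$.

It remains to move enough groups to couples. Cover the noncore positions by at most $1/\xi$ overlapping intervals of $\lfloor3\xi m\rfloor$ noncore positions each, so that any two consecutive positions share an interval. Some interval contains $t'=\lceil\xi t/2\rceil$ correctable groups.

This interval has at least $2\xi m-1$ slots up to $(1-\xi)m$, whereas $2t'\le\xi m+2$. So we can greedily find $t'$ disjoint couples in it. Assign them to the chosen groups, and assign the other slots of the interval to its other positions in increasing order.

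Let $\sigma$ be the resulting permutation from positions to slots. It fixes the core and is increasing on each group of type 2. So, before error correction, (7) holds with $\rho_{\sigma(i)}$ in place of $\rho_i$.

The $2t'$ chosen positions move by at most $3\xi m$ each, and the other positions of the interval move by at most $2t'$ each. Therefore
$$\sum_ii\rho_i-\sum_ii\rho_{\sigma(i)}=\sum_i(\sigma(i)-i)\rho_{\sigma(i)}\le12\xi t'm .$$
Error correction gains at least $24\xi t'm$. The net improvement is at least $12\xi t'm\ge6\xi^2tm$, as required. ∎

### A.12 Proof of Proposition 4.9

If $k\ge2^{m-1-j}$, then the centers for $\mathrm{Cat}$ can reproduce $\epsilon_{j+1},\dots,\epsilon_{m-1}$ exactly. Hence $\bar\kappa_{\mathrm{Cat}}(k)\le j(j+1)/4$.

There is a Condorcet domain with 9 rankings for $m=4$, and one with at least $2.17^m$ rankings for all large $m$ [Fishburn, 1997]. Let $E$ contain each ranking of such a domain once.

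For $m=k=4$, at least five votes of $E$ are not centers. So $\bar\kappa_E(4)\ge5/9>1/2\ge\bar\kappa_{\mathrm{Cat}}(4)$.

For large $m$, counting inversion tables shows that a ball of radius $\gamma^2m$ contains at most $\binom{m+\lfloor\gamma^2m\rfloor}{m}$ rankings. For a small constant $\gamma$, this is at most $1.05^m$. So $k\le2^m$ such balls cover at most $2.1^m$ votes of $E$, and $\bar\kappa_E(k)\ge\gamma^2m/2$. If $k\ge2^{m-\gamma\sqrt m}$, then taking $j=\lfloor\gamma\sqrt m\rfloor$ gives $\bar\kappa_{\mathrm{Cat}}(k)\le j(j+1)/4<\gamma^2m/2$. ∎
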